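# A Short Proof of the Diffusion Limit for the Random-Walk Metropolis Algorithm on Ridged Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beskos, Roberts, Thiery and Pillai proved that, when the target density concentrates on a linear subspace, the slow coordinates of the stationary Random-Walk Metropolis chain converge to a diffusion whose volatility is determined by the local acceptance rate. We give a short proof of this theorem. The fast coordinates are averaged out by taking one weak limit in $L_2$, and the drift is read off from reversibility. No intermediate time scale, coupling or ergodic theorem is needed. The proof also dispenses with the moment condition and with the conditions on the limiting coefficients, and it covers the usual Metropolis–Hastings acceptance rule.

## 1. Introduction

Since the work of Roberts, Gelman and Gilks [10], diffusion limits have been a standard way to measure the cost of the Random-Walk Metropolis (RWM) algorithm and to tune its step-size. In most such results, for instance [3, 6, 9, 13], the dimension tends to infinity. Beskos, Roberts, Thiery and Pillai [2] instead fixed the dimension and let the target concentrate in a layer of thickness $\epsilon$ around a linear subspace. Their main theorem says that, with steps of size $\epsilon$ and time accelerated by $\epsilon^{-2}$, the coordinates along the subspace converge to a reversible diffusion with non-constant volatility.

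The difficulty is that these slow coordinates are not Markovian. Their drift and variance depend on the fast transversal coordinates, which must be averaged out. In [2] the chain is sub-sampled on an intermediate time scale $\epsilon^{-\gamma}$. On each block it is coupled to a chain whose slow coordinates are frozen, and the ergodic theorem is applied to the latter. A further estimate then removes the sub-sampling. As the blocks grow in length, this requires quantitative expansions and Lipschitz bounds for the generator. We know of no other published proof.

Our argument starts from the observation that, in stationarity, the occupation measure of the chain has a density that is bounded in $L_2$. The paper makes the following contributions.

i. We replace the sub-sampling, the coupling and the ergodic theorem by two uses of Dynkin's formula. The first shows that a weak limit of the occupation density does not depend on the fast coordinates. The second gives the limiting martingale problem.

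ii. We never compute the drift of the chain. It suffices to know that it converges, because detailed balance then determines its average.

iii. We obtain the full conclusion of [2, Theorem 1] under weaker hypotheses. The same proof gives the extension to position-dependent step-sizes [2, Theorem 2].

The ideas we use have the following sources.

- The limiting one-step operator $\mathcal A$, the frozen kernel $P_0$, and the fact that $\mathcal A$ averages to the limiting generator all appear in [2]. We prove everything we need about them.
- Averaging through occupation measures is the method of Kurtz [8]. That method takes a limit of random measures jointly with the slow process and then disintegrates it. Here a deterministic bounded family in a Hilbert space is enough. Showing that a time-averaged density has vanishing Dirichlet form is familiar from hydrodynamic limits [4].
- The identity that determines the drift is Stein's identity for exchangeable pairs [11].
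- Tightness followed by a martingale problem is the scheme used for RWM in [3, 6], and a drift–martingale decomposition is used in [9].
- Other $L_2$ approaches to scaling limits and averaging rely on Mosco convergence [1, 13]. We need neither that theory nor the domain of a limiting Dirichlet form.

Section 2 defines the algorithm and Section 3 states the results. Section 4 proves them, with two short one-step calculations placed in Appendix A. Section 5 concludes. References to statements in [2] are to its arXiv version of October 2015.

## 2. Random-Walk Metropolis on an Affine Ridge

Let $n_x,n_y\ge1$ and $n=n_x+n_y$. For $\epsilon\in(0,1]$, the target density on $\mathbb R^{n_x}\times\mathbb R^{n_y}$ is
$$
\pi_\epsilon(x,y)=\epsilon^{-n_y}\,e^{A(x)+B(x,y/\epsilon)} .
$$
Here $\pi_X=e^A$ is a probability density, and so is $e^{B(x,\cdot)}$ for every $x$. The algorithm proposes to add $\epsilon\ell Z$ to its current position, where $\ell>0$ and $Z=(Z_x,Z_y)\sim\mathrm N(0,I_n)$.

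We work in the coordinates $\theta=(x,u)$ with $u=y/\epsilon$. The target becomes $\pi=e^V$ with $V(x,u)=A(x)+B(x,u)$, which does not depend on $\epsilon$. The proposal and its acceptance probability are
$$
\theta'_\epsilon=(x+\epsilon\ell Z_x,\;u+\ell Z_y),\qquad
\alpha_\epsilon=F(r_\epsilon),\qquad r_\epsilon=V(\theta'_\epsilon)-V(\theta). \tag{1}
$$
The function $F:\mathbb R\to(0,1]$ satisfies $e^rF(-r)=F(r)$ and the following condition.

**Assumption 1.** $F$ is globally Lipschitz and has left and right derivatives at every point.

We write $\Theta_k=(X_k,U_k)$ for the resulting chain, suppressing $\epsilon$. Its transition operator is
$$
P_\epsilon f(\theta)=f(\theta)+\mathbb E_\theta\big[\alpha_\epsilon\,\{f(\theta'_\epsilon)-f(\theta)\}\big]. \tag{2}
$$
Formulas (1) and (2) also make sense for $\epsilon=0$, when they describe an update of $u$ at fixed $x$. The proposal increments are symmetric, so $P_\epsilon$ is $\pi$-reversible for every $\epsilon\in[0,1]$. In particular it is a contraction of $L_2(\pi)$.

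### 2.1. Notation

The symbol $\mathbb E_\theta$ denotes expectation given $\Theta_0=\theta$. Otherwise the chain is stationary, with $\Theta_0\sim\pi$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$-norm, and $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\pi)$. Functions of $x$ are also regarded as functions of $\theta$. The average
$$
\Pi g(x)=\int g(x,u)\,e^{B(x,u)}\,du
$$
acts on $L_2(\pi)$ as the orthogonal projection onto such functions. The space of smooth, compactly supported functions of $x$ is denoted by $\mathcal C$. Constants implied by $\lesssim$ do not depend on $\epsilon$, $\theta$, $Z$ or time indices.

## 3. Diffusion Limit

Define the accelerated process, the local acceptance rate and the volatility by
$$
\widetilde X_{\epsilon,t}=X_{\lfloor t/\epsilon^2\rfloor},\qquad
a_0(x,\ell)=\int\mathbb E\big[F\big(B(x,u+\ell Z_y)-B(x,u)\big)\big]\,e^{B(x,u)}\,du,\qquad
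\sigma^2(x)=\ell^2a_0(x,\ell).
$$

**Assumption 2.** $A$ and $B$ are differentiable, with globally Lipschitz gradients.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and start the chain in stationarity. Then $\sigma^2$ is positive and locally Lipschitz, and the equation*
$$
d\overline X_t=\mathscr D(\overline X_t)\,dt+\sigma(\overline X_t)\,dW_t,\qquad
\mathscr D=\tfrac12\nabla\sigma^2+\tfrac12\sigma^2\,\nabla\log\pi_X,\qquad \overline X_0\sim\pi_X, \tag{3}
$$
*has a global weak solution, unique in law. For every $T>0$, the process $\widetilde X_\epsilon$ converges weakly to $\overline X$ in the Skorokhod space $\mathbf D([0,T],\mathbb R^{n_x})$ as $\epsilon\to0$.*

In (3), $W$ is a standard Brownian motion, and we set $\nabla\sigma^2=0$ on the null set, if any, where $\sigma^2$ is not differentiable. The generator of (3) is
$$
\mathcal L\varphi=\mathscr D\cdot\nabla\varphi+\tfrac12\sigma^2\Delta\varphi .
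$$

**Remark 1.** Theorem 1 contains [2, Theorem 1], which has three further hypotheses. The first is that $F$ has a bounded Lipschitz derivative. This excludes $F(r)=\min(1,e^r)$, although [2] remarks that this case could be treated with more work. The second is that $\pi$ has finite second moments. The third, [2, Assumption 3], imposes global boundedness and Hölder conditions in order to control the limiting equation. It fails when $\pi$ is standard Gaussian.

### 3.1. Extending Theorem 1

Now let $\ell=\ell(x)$ in (1), and add to $r_\epsilon$ the logarithm of the ratio of the backward to the forward proposal density. The chain is again $\pi$-reversible.

**Assumption 3.** The function $\ell$ is continuously differentiable with bounded gradient, and $0<\inf\ell\le\sup\ell<\infty$.

**Theorem 2.** *Under Assumptions 1–3, the conclusions of Theorem 1 hold for this chain, started in stationarity, with $\sigma^2(x)=\ell(x)^2\,a_0(x,\ell(x))$.*

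## 4. Proof of Diffusion Limit

Besides basic real and functional analysis, we use three classical results. None of them concerns averaging.

**(R1)** *Burkholder's inequality* [5, Theorem 2.10], combined with Minkowski's. Martingale differences $D_k$ in $\mathbb R^d$ satisfy $\|\sum_kD_k\|_4^2\le C_d\sum_k\|D_k\|_4^2$.

**(R2)** *Kolmogorov's criterion* [7, Section 2.4]. A family of continuous processes with a common initial law is tight in $C([0,\infty),\mathbb R^d)$ if each member $\xi$ satisfies $\|\xi_t-\xi_s\|_4\le C|t-s|^{1/2}$ for $|t-s|\le1$, with the same $C$.

**(R3)** *The martingale problem* ([7, Section 5.4]; [12, Theorem 7.2.1 and Section 10.1]). Let $\sigma^2$ be continuous and positive, and let $\mathscr D$ be Borel and locally bounded. A continuous process $\xi$ has the law of a weak solution of $d\xi=\mathscr D(\xi)\,dt+\sigma(\xi)\,dW$ if and only if $\varphi(\xi_t)-\int_0^t\mathcal L\varphi(\xi_\tau)\,d\tau$ is a martingale in the filtration of $\xi$ for every $\varphi\in\mathcal C$. For each initial distribution there is at most one such law.

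### 4.1. Proof of Theorem 1

We first record what happens in a single step. We then prove tightness, and finally show that every limit point solves the martingale problem for $\mathcal L$. The averaging takes place in this last part. Set
$$
\delta=X_1-X_0,\qquad b_\epsilon(\theta)=\epsilon^{-2}\,\mathbb E_\theta[\delta],\qquad
\kappa(\theta)=\ell^2\,\mathbb E_\theta[\alpha_0],\qquad \mathcal L_\epsilon=\epsilon^{-2}(P_\epsilon-I).
$$
By definition, $\Pi\kappa=\sigma^2$. The next two propositions are proved in Appendix A.

**Proposition 1.** *The function $G=1+\|\nabla_xV\|$ belongs to $L_4(\pi)$, and $\Pi G$ is locally bounded. We have $\|b_\epsilon\|\lesssim G$, and $b_\epsilon$ has a pointwise limit $b$ as $\epsilon\to0$. For every $\varphi\in\mathcal C$,*
$$
\mathcal L_\epsilon\varphi\;\longrightarrow\;\mathcal A\varphi:=b\cdot\nabla\varphi+\tfrac12\kappa\,\Delta\varphi\qquad\text{in }L_2(\pi).
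$$

**Proposition 2.** *The function $\sigma^2$ is positive and locally Lipschitz, and $\Pi b=\mathscr D$ almost everywhere. Hence $\Pi\mathcal A\varphi=\mathcal L\varphi$ almost everywhere, for every $\varphi\in\mathcal C$.*

#### 4.1.1. Tightness

**Proposition 3.** *Every sequence $\epsilon\to0$ has a subsequence along which $\widetilde X_\epsilon$ converges weakly, in $\mathbf D([0,T],\mathbb R^{n_x})$ for every $T$, to a continuous process $\{\xi_t\}_{t\ge0}$ with $\xi_0\sim\pi_X$.*

*Proof.* Write $X_{k+1}-X_k=D_k+\epsilon^2b_\epsilon(\Theta_k)$. The $D_k$ are martingale differences with $\|D_k\|_4\le2\|\delta\|_4\lesssim\epsilon$. By stationarity and Proposition 1, $\|b_\epsilon(\Theta_k)\|_4\lesssim1$. So (R1) gives, whenever $m\epsilon^2\le1$,
$$
\|X_{k+m}-X_k\|_4\lesssim\epsilon\sqrt m+\epsilon^2m\lesssim(m\epsilon^2)^{1/2}.
$$
Let $\widehat X_\epsilon$ interpolate linearly between the points $(k\epsilon^2,X_k)$. If $s$ and $t$ lie in one cell of this time grid, then
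$$
\|\widehat X_{\epsilon,t}-\widehat X_{\epsilon,s}\|_4\lesssim|t-s|/\epsilon\le|t-s|^{1/2}.
$$
Any interval consists of a run of whole cells and at most two partial cells. Thus $\widehat X_\epsilon$ satisfies (R2) and is tight. The same subsequential limits serve for $\widetilde X_\epsilon$, because
$$
\mathbb E\sup_{t\le T}\|\widehat X_{\epsilon,t}-\widetilde X_{\epsilon,t}\|^4\le(T\epsilon^{-2}+1)\,\|\delta\|_4^4\longrightarrow0 .\qquad\square
$$

#### 4.1.2. Identification of the Limit

**Proposition 4.** *Let $\xi$ be a limit as in Proposition 3. For every $\varphi\in\mathcal C$, the process $\varphi(\xi_t)-\int_0^t\mathcal L\varphi(\xi_\tau)\,d\tau$ is a martingale in the filtration of $\xi$.*

*Proof.* Fix times $0\le s_1\le\dots\le s_m\le s<t$ and a continuous function $h$ with $|h|\le1$. Put $H=h(\xi_{s_1},\dots,\xi_{s_m})$. By a monotone class argument, it suffices to show that
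$$
\mathbb E\big[H\{\varphi(\xi_t)-\varphi(\xi_s)\}\big]=\mathbb E\Big[H\int_s^t\mathcal L\varphi(\xi_\tau)\,d\tau\Big]. \tag{4}
$$

*The occupation density.* Let $H_\epsilon=h(\widetilde X_{\epsilon,s_1},\dots,\widetilde X_{\epsilon,s_m})$, $i=\lfloor s/\epsilon^2\rfloor$ and $j=\lfloor t/\epsilon^2\rfloor$. Define $q_\epsilon\in L_2(\pi)$ by
$$
\langle q_\epsilon,g\rangle=\mathbb E\Big[H_\epsilon\;\epsilon^2\sum_{k=i}^{j-1}g(\Theta_k)\Big],\qquad g\in L_2(\pi). \tag{5}
$$
Each $\Theta_k$ has law $\pi$, so the right-hand side is at most $t\|g\|_2$ in absolute value. Hence $q_\epsilon$ exists and $\|q_\epsilon\|_2\le t$. Passing to a further subsequence, we may assume that $q_\epsilon$ converges weakly in $L_2(\pi)$ to some $q$. Then $\langle q_\epsilon,g_\epsilon\rangle\to\langle q,g\rangle$ whenever $g_\epsilon\to g$ in $L_2(\pi)$.

If $g$ is a bounded continuous function of $x$ alone, then $\epsilon^2\sum_{k=i}^{j-1}g(\Theta_k)$ is within $2\epsilon^2\sup|g|$ of $\int_s^tg(\widetilde X_{\epsilon,\tau})\,d\tau$. Since $\xi$ is continuous, letting $\epsilon\to0$ in (5) gives
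$$
\langle q,g\rangle=\mathbb E\Big[H\int_s^tg(\xi_\tau)\,d\tau\Big]. \tag{6}
$$
Each side is the integral of $g$ against a finite signed measure on $\mathbb R^{n_x}$. These two measures must coincide, so (6) holds for every bounded Borel function of $x$.

As $H_\epsilon$ depends only on $\Theta_0,\dots,\Theta_i$, the Markov property and a telescoping sum give Dynkin's formula: for every bounded Borel function $f$ of $\theta$,
$$
\langle q_\epsilon,\mathcal L_\epsilon f\rangle=\mathbb E\big[H_\epsilon\{f(\Theta_j)-f(\Theta_i)\}\big]. \tag{7}
$$
We apply it once on each time scale.

*The fast scale.* Let $f$ be bounded and continuous. Multiplying (7) by $\epsilon^2$ shows that
$$
|\langle q_\epsilon,(I-P_\epsilon)f\rangle|\le2\epsilon^2\sup|f| .
$$
By (2) and bounded convergence, $P_\epsilon f\to P_0f$ pointwise and in $L_2(\pi)$. Therefore $\langle q,(I-P_0)f\rangle=0$. Such functions $f$ are dense in $L_2(\pi)$ and $P_0$ is a contraction, so we may take $f=q$. As $P_0$ preserves $\pi$, this gives
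$$
0=\langle q,(I-P_0)q\rangle=\tfrac12\int\mathbb E_\theta\big[\alpha_0\,\{q(x,u+\ell Z_y)-q(x,u)\}^2\big]\,\pi(\theta)\,d\theta .
$$
Now $\alpha_0$, $\pi$ and the Gaussian density are all strictly positive. So $q(x,u')=q(x,u)$ for almost every $(x,u,u')$, that is, $q=\Pi q$.

*The slow scale.* Take $f=\varphi$ in (7) and let $\epsilon\to0$. Using in turn Proposition 1, the identity $q=\Pi q$ and Proposition 2, we obtain
$$
\mathbb E\big[H\{\varphi(\xi_t)-\varphi(\xi_s)\}\big]=\langle q,\mathcal A\varphi\rangle=\langle q,\Pi\mathcal A\varphi\rangle=\langle q,\mathcal L\varphi\rangle .
$$
The function $\mathcal L\varphi$ is bounded and Borel, so (6) turns this into (4). $\square$

By Proposition 2, the coefficients of (3) satisfy the hypotheses of (R3). Propositions 3 and 4 therefore show that (3) has a weak solution, unique in law, and that every sequence $\epsilon\to0$ has a subsequence along which $\widetilde X_\epsilon$ converges to it. This proves Theorem 1. $\square$

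### 4.2. Proof of Theorem 2

The term added to $r_\epsilon$ is
$$
R_\epsilon=n\log\lambda_\epsilon+\tfrac12(1-\lambda_\epsilon^2)\|Z\|^2,\qquad
\lambda_\epsilon=\frac{\ell(x)}{\ell(x+\epsilon\ell(x)Z_x)} .
$$
Since $R_0=0$, the quantities $\alpha_0$, $\kappa$ and $P_0$ are as before, with $\ell(x)$ in place of $\ell$. The kernel $P_0$ is still $\pi$-reversible, because it does not move $x$.

By Assumption 3, $\lambda_\epsilon$ is bounded away from zero and infinity, and $|\partial_\epsilon\lambda_\epsilon|\lesssim\|Z\|$. Hence $|\partial_\epsilon R_\epsilon|\lesssim(1+\|Z\|)^3$, and the bound (8) of Appendix A still holds. That bound is the only estimate on $r_\epsilon$ that we use. Elsewhere $\ell$ need only be positive, bounded and continuous, so the rest of the proof is unchanged. $\square$

## 5. Conclusions

The averaging step uses three properties of the stationary chain. The operators $P_\epsilon$ converge to $P_0$, the $P_0$-invariant functions depend only on $x$, and $\mathcal L_\epsilon\varphi$ converges in $L_2(\pi)$. It requires no rate of convergence and no mixing estimate for the fast coordinates. Being a compactness argument, it also yields no rate in Theorem 1. We have not addressed the separate jump-process limit of [2] for steps of order one, or the conjecture made there for curved manifolds.

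## Appendix A: Proofs

### A.1. Proof of Proposition 1

*Integrability of $G$.* Let $K$ be a Lipschitz constant of $\nabla V$, and let $v$ range over the coordinate vectors of $\mathbb R^{n_x}$ and their negatives. Then
$$
V(x,u)+v\cdot\nabla_xV(x,u)\le V(x+v,u)+K/2 .
$$
Exponentiate, integrate in $u$ and sum over $v$. Since $(1+\|p\|)^4\lesssim\sum_ve^{v\cdot p}$ for $p\in\mathbb R^{n_x}$, we get
$$
\pi_X(x)\,\Pi(G^4)(x)\lesssim\sum_v\pi_X(x+v).
$$
The right-hand side is integrable, so $G\in L_4(\pi)$. As $\pi_X$ is continuous and positive, $\Pi G\le\Pi(G^4)$ is locally bounded.

*The drift.* The map $\epsilon\mapsto r_\epsilon$ is differentiable, with derivative $\dot r_\epsilon=\ell Z_x\cdot\nabla_xV(\theta'_\epsilon)$. Since $\|\nabla_xV(\theta'_\epsilon)\|\le G(\theta)+K\ell\|Z\|$, we have
$$
|\dot r_\epsilon|\lesssim G(\theta)\,(1+\|Z\|)^3,\qquad 0\le\epsilon\le1. \tag{8}
$$
(The exponent $2$ would do here, but Theorem 2 needs $3$.) As $F$ is Lipschitz, the quotient $(\alpha_\epsilon-\alpha_0)/\epsilon$ obeys the same bound. For fixed $\theta$ and $Z$ it converges as $\epsilon\downarrow0$, because $\alpha_\epsilon=F(r_0+\epsilon\dot r_0)+o(\epsilon)$ and $F$ has one-sided derivatives.

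The variable $\alpha_0$ does not involve $Z_x$, so $\mathbb E_\theta[Z_x\alpha_0]=0$. Therefore
$$
b_\epsilon(\theta)=\frac{\ell}{\epsilon}\,\mathbb E_\theta[Z_x\alpha_\epsilon]=\ell\,\mathbb E_\theta\Big[Z_x\,\frac{\alpha_\epsilon-\alpha_0}{\epsilon}\Big].
$$
It follows that $\|b_\epsilon\|\lesssim G$ and, by dominated convergence, that $b_\epsilon$ converges pointwise.

*The generator.* Again because $\alpha_0$ does not involve $Z_x$,
$$
\Sigma_\epsilon(\theta):=\epsilon^{-2}\,\mathbb E_\theta[\delta\delta^\top]=\ell^2\,\mathbb E_\theta[\alpha_\epsilon Z_xZ_x^\top]\longrightarrow\kappa(\theta)\,I_{n_x} \tag{9}
$$
pointwise and boundedly. Since $\mathbb E_\theta\|\delta\|^3\lesssim\epsilon^3$, Taylor's formula gives
$$
\mathcal L_\epsilon\varphi=b_\epsilon\cdot\nabla\varphi+\tfrac12\operatorname{Tr}(\Sigma_\epsilon\nabla^2\varphi)+\mathcal O(\epsilon),
$$
uniformly in $\theta$. This converges pointwise to $\mathcal A\varphi$ and is dominated by a multiple of $G$. Hence it converges in $L_2(\pi)$. $\square$

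### A.2. Proof of Proposition 2

The function $\kappa$ is positive, bounded and continuous. By Scheffé's lemma, the map $x\mapsto e^{B(x,\cdot)}$ is continuous into $L_1(du)$. So $\sigma^2=\Pi\kappa$ is positive and continuous.

Let $\varphi\in\mathcal C$. By reversibility, $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. The vector $\{\varphi(X_0)+\varphi(X_1)\}\,\delta$ changes sign under this exchange, so it has mean zero. Substitute $\varphi(X_1)=\varphi(X_0)+\delta\cdot\nabla\varphi(X_0)+\mathcal O(\|\delta\|^2)$ and divide by $\epsilon^2$ to obtain
$$
\int\big(2\varphi\,b_\epsilon+\Sigma_\epsilon\nabla\varphi\big)\,\pi\,d\theta=\mathcal O(\epsilon).
$$
Let $\epsilon\to0$, using Proposition 1, (9) and dominated convergence, and then integrate out $u$:
$$
\int\big(2\varphi\,\Pi b+\sigma^2\nabla\varphi\big)\,\pi_X\,dx=0 .
$$
Thus $\nabla(\sigma^2\pi_X)=2\pi_X\,\Pi b$ in the sense of distributions. The right-hand side is locally bounded, since $\|\Pi b\|\lesssim\Pi G$. So the continuous function $\sigma^2\pi_X$ is locally Lipschitz. The same is true of $\sigma^2$, as $\pi_X$ is positive and continuously differentiable. The product rule now gives, almost everywhere,
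$$
\Pi b=\frac{\nabla(\sigma^2\pi_X)}{2\pi_X}=\mathscr D .\qquad\square
$$
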